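\documentclass[manuscript,screen,nonacm]{acmart}

\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MAE}{\mathrm{MAE}}
\newcommand{\low}{\mathrm{low}}

\begin{document}

\title[Tight Bounds on the Time-Averaged Error of Private Sliding-Window Frequency Estimation]{Adaptive Checkpoints: Tight Bounds on the Time-Averaged Error of Sliding-Window Frequency Estimation under Concentrated Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\textsc{DPSW-Sketch} (Wang, Wang, and Chen, 2024) privately estimates item frequencies among the last $w$ arrivals of a stream. It is evaluated by its mean absolute error (MAE) at random timestamps, with particular attention to rare items. We determine how small this error can be when space is unrestricted. Our setting is event-level $\rho$-zCDP with $\rho\le 1$ and $\lambda=\lceil\rho^{-1/2}\rceil\le w/2$, on streams that are fixed in advance and consist of two or more whole windows. For each $k$ with $w/2^{2^k}\ge\lambda$, let $p_k$ be the fraction of timestamps at which an item has occurred at least $\lambda$ times among the last $w/2^{2^k}$ arrivals, and put $\Lambda(p)=(1+\sum_k(2^kp_k)^{2/3})^{3/2}$. We give one online algorithm that estimates every item with MAE $O(\lambda\Lambda(p))$, without knowing $p$. Conversely, for any non-increasing bounds $P_k\in[4^{-k},1]$, every $\rho$-zCDP algorithm has MAE $\Omega(\lambda\Lambda(P))$ on some stream with $p\le P$, even if it is offline and knows $P$. The optimal MAE for an item whose frequency never exceeds $f\in[\lambda,w]$ is $\Theta(\lambda\log(2+f/\lambda))$, however long the window is.
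\end{abstract}

\maketitle

\section{Introduction}
\label{sec-intro}

A service that monitors search terms or page requests often has to report how many times each item appeared recently, without revealing any single event. Wang, Wang, and Chen~\cite{WWC24} proposed \textsc{DPSW-Sketch} for this task. It places checkpoints at positions chosen in advance, builds a noisy sketch for each of them, and divides a $\rho$-zCDP budget among the sketches by a fixed geometric schedule. For a window of length $w$ and sketches of width $O(1/\zeta)$, its error is $\zeta w+\tilde O(\sqrt{w/\rho})$.

Their evaluation asks a different question from their analysis. It samples timestamps uniformly and reports the mean absolute error (MAE) separately for frequent and rare items. The authors trace the error to two sources: noise, and misalignment between the checkpoints and the ends of the window. Adding checkpoints reduces the second source but increases the first, so they tune the number of checkpoints empirically, with one value for all items.

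Worst-case theory does not say how far this can be improved. With unrestricted space, tree mechanisms have error $O(\log w/\sqrt\rho)$ for every item~\cite{DNPR10,CSS11,BFMNT13}. If an online algorithm must be accurate at all times simultaneously, a logarithmic dependence on the horizon remains even for sparse streams~\cite{CLNSS24}. At a random timestamp, however, a rare item is unlikely to have occurred near either end of the window, so a few checkpoints should serve it well. The same holds for a frequent item that arrives in short bursts. We therefore ask: \emph{what is the smallest time-averaged error for an item, as a function of how its occurrences are spread over time?}

\paragraph{Our Contributions}
We answer this question up to universal constants. We work with event-level $\rho$-zCDP for $\rho\le1$, write $\lambda=\lceil\rho^{-1/2}\rceil$, and assume $w\ge2\lambda$. Streams are fixed in advance, and their length is a multiple $n\ge2w$ of $w$. The \emph{profile} of an item records, for each $k$, the fraction $p_k$ of timestamps at which the item has occurred at least $\lambda$ times among the last $w/2^{2^k}$ arrivals. The answer is expressed by
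\begin{equation}\label{eq-Lambda}
  \Lambda(p)=\Big(1+\sum_{k\ge0}(2^kp_k)^{2/3}\Big)^{3/2}.
\end{equation}
Our results are as follows.
\begin{itemize}
  \item We present \textsc{AdaCheck}, which chooses its checkpoints and their budgets online, separately for each item. Its MAE is $O(\lambda\Lambda(p))$ for every item (Theorem~\ref{thm-upper}). This is $O(\lambda\log(2+\bar f/\lambda))$ for an item with $\bar f$ occurrences per window on average. It is $O(\lambda)$ for an item that arrives in $O(1)$ bursts per window covering at most a $1/\log w$ fraction of the time.
  \item We prove a matching lower bound for every non-increasing bound on the profile that is at least $4^{-k}$ at each scale $k$ of length $\lambda$ or more (Theorem~\ref{thm-lower}). Raising a profile to this floor changes $\Lambda$ by only a constant factor. The logarithmic bound in terms of frequency is also tight, for frequencies between $\lambda$ and $w$.
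  \item We compare \textsc{AdaCheck} with algorithms designed for one stream and the streams obtained from it by removing occurrences of the item. Up to an additive $\lambda$ in their MAE, such algorithms gain at most a factor of $O(\sqrt{1+\log\log(w/\lambda)})$ (Theorem~\ref{thm-instance}).
\end{itemize}

These results concern accuracy. The basic algorithm stores $O(w)$ numbers per item. A hashed version stores $O(\zeta^{-2}+\zeta^{-1}\log w)$ numbers in total and adds $O(\zeta w)$ to the MAE (Corollary~\ref{cor-sketch}).

\section{Related Work}
\label{sec-lit}

Private heavy hitters over sliding windows were studied in~\cite{CLSX12,Upa19,BLMZ23}. Epasto et al.~\cite{EMMMVZ23} gave sliding-window sketches with polylogarithmic additive error for sums and frequency moments. For a single count, Bolot et al.~\cite{BFMNT13} restarted the binary tree mechanism~\cite{DNPR10,CSS11} every $w$ steps, and we use the same reduction. The closest results to ours concern a counter that sees $f$ events in $w$ steps. Dwork et al.~\cite{DNRR15} partitioned time privately and obtained maximum error $O(\log w+\log^2f)$ for constant privacy parameters. Cohen et al.~\cite{CLNSS24} proved a lower bound of $\Omega(\min\{f,\log w\})$ on the maximum error of online counters. We show that averaging over time removes the dependence on $w$.

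For dense streams, Henzinger, Upadhyay, and Upadhyay~\cite{HUU23} proved an $\Omega(\log^2w)$ bound on the mean squared error of counting. Bairaktari, Dahl, and Larsen~\cite{BDL26} and Harrison and Leeman~\cite{HL26} recently proved tight worst-case bounds under pure and approximate DP. Bounds on squared or maximum error do not imply bounds on the MAE. We also need to show that different time scales compete for one budget. Our proof combines a discrete form of the van Trees inequality~\cite{GL95} with test vectors on a four-ary tree. Such a tree is also used in~\cite{HL26}, and our pairing of test vectors is a Haar shift in the sense of Petermichl~\cite{Pet00}.

Spending part of the budget to choose a partition and the rest to measure it is an established idea, used by DAWA~\cite{LHMW14} and, for streams, by PeGaSus~\cite{CMHM17}. Thresholds that grow linearly with depth appear in PrivTree~\cite{ZXX16}, and discarding small coefficients is the hard thresholding of Donoho and Johnstone~\cite{DJ94}. Our algorithm adds an online budget rule that makes this approach optimal for all profiles at once. Our two benchmarks are in the spirit of order-oblivious~\cite{ABC17} and subset-based~\cite{DKSS23} instance optimality.

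\section{Preliminaries}
\label{sec-definition}

We write $[n]=\{1,\dots,n\}$. Intervals of positions consist of integers, and $\log$ has base $2$. A stream is $S=[s_1,\dots,s_n]$, with items from a domain $\mathcal E$ of size $m\ge2$. The frequency $f_{e,t}$ is the number of positions $i\in(t-w,t]\cap[n]$ with $s_i=e$. Throughout, $n\ge2w$ is a multiple of $w$, and we split $S$ into \emph{substreams} $S^{(1)},\dots,S^{(n/w)}$ of length $w$. A \emph{local time} is a position in $[w]$ within a substream. All hidden constants are universal.

\paragraph{Dyadic Checkpoints}
Let $N$ be the power of two with $w<N\le2w$. The dyadic intervals of \emph{level} $j\ge1$ partition $(0,N]$ into pieces of length $N2^{-j}$. The $2^k$ levels $2^k\le j<2^{k+1}$ form \emph{class} $k$. For $r\in[w]$, let $\low(r)$ be the largest power of two dividing $r$, and set
\[
  I_r=(r-\low(r),r],\qquad R_r=[r,r+\low(r))\cap[w].
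\]
Checkpoint $r$ summarizes $I_r$ and is used at the times in $R_r$. Its level and class are those of $I_r$. Let $D(t)=\{r:t\in R_r\}$. This set consists of the positive numbers obtained by clearing a suffix of the binary digits of $t$, so the intervals $I_r$ with $r\in D(t)$ partition $(0,t]$. Within one level, the $I_r$ are disjoint, and so are the $R_r$.

\paragraph{Privacy Definition}
Two streams are neighbors if they differ in one position. An algorithm is $\rho$-zCDP if, on any two neighbors, the laws of its entire output have R\'enyi divergence $D_\alpha\le\rho\alpha$ for all $\alpha>1$. We use the following facts.

\begin{theorem}[Bun and Steinke~\cite{BS16}]\label{thm-zcdp}
Adding independent noise $\mathcal N(0,\sigma_i^2)$ to statistics $g_i$ is $\rho$-zCDP if $\sum_i(g_i(S)-g_i(S'))^2/\sigma_i^2\le2\rho$ for all neighbors $S,S'$. The parameter $\rho$ adds under adaptive composition and is preserved by post-processing. On streams that differ in at most $d$ positions, a $\rho$-zCDP algorithm has $D_\alpha\le d^2\rho\alpha$.
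\end{theorem}

We fix $\rho\in(0,1]$, put $\lambda=\lceil\rho^{-1/2}\rceil$, and assume $w\ge2\lambda$. Note that $1\le\lambda^2\rho\le4$.

\paragraph{Problem Formulation}
An algorithm releases an estimate $\widehat f_{e,t}$ for every item and time. We measure its error at a uniformly random timestamp.

\begin{definition}[Time-Averaged Error]
For a fixed stream $S$, let $\MAE_e(S)=\frac1n\sum_{t=1}^n\E|\widehat f_{e,t}-f_{e,t}|$, where the expectation is over the randomness of the algorithm.
\end{definition}

\begin{definition}[Profile]
Let $\ell_k=\lfloor w2^{-2^k}\rfloor$ for $k\ge0$. A time $t\in[n]$ is \emph{$k$-busy} for $e$ if $e$ occurs at least $\lambda$ times in $(t-\ell_k,t]$. The \emph{profile} of $e$ is $p=(p_k)_{k\ge0}$, where $p_k$ is the fraction of $k$-busy times.
\end{definition}

Let $K=\lfloor\log\log(w/\lambda)\rfloor$, the largest $k$ with $\ell_k\ge\lambda$. Every profile is non-increasing and vanishes beyond $K$. The \emph{local profile} $q$ of a substream gives the fractions of its $w$ times that are $k$-busy in $S$. Thus $p$ is the average of the local profiles.

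\begin{definition}[Envelope]
An \emph{envelope} is a non-increasing sequence $P$ with $4^{-k}\le P_k\le1$ for $k\le K$ and $P_k=0$ for $k>K$.
\end{definition}

Every profile $p$ lies below the envelope with $P_k=\max\{p_k,4^{-k}\}$ for $k\le K$. This envelope has $\Lambda(P)=\Theta(\Lambda(p))$, since $\sum_k2^{-2k/3}$ converges. We also use the linear quantity $H(p)=1+\sum_k2^kp_k$.

\begin{lemma}\label{lm-Lambda}
The following hold for finitely supported nonnegative sequences.
\begin{enumerate}[label=(\roman*)]
  \item $\Lambda$ is monotone and concave, and $\Lambda(p+p')=O(\Lambda(p)+\Lambda(p'))$.
  \item $H(p)\le\Lambda(p)$. If $p$ vanishes beyond $K$, then $\Lambda(p)\le\sqrt{K+2}\,H(p)$.
  \item If $p_k\le\min\{1,A2^{-2^k}\}$ for all $k$, then $\Lambda(p)=O(\log(2+A))$.
\end{enumerate}
\end{lemma}
\begin{proof}
$\Lambda(p)$ is the $\ell_{2/3}$ quasi-norm of $(1,p_0,2p_1,4p_2,\dots)$, and $H(p)$ is its $\ell_1$ norm. This quasi-norm is concave on nonnegative vectors, and $x\mapsto x^{2/3}$ is subadditive. Together with H\"older's inequality, these facts give (i) and (ii). For (iii), put $x=\log(2+A)$. The terms of Eq.~\ref{eq-Lambda} with $2^k\le2x$ sum to $O(x^{2/3})$. The others have $p_k\le2^{-2^{k-1}}$ and sum to $O(1)$.
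\end{proof}

Table~\ref{tab-notation} collects the main symbols.

\begin{table}[t]
  \small
  \caption{Main Notation}
  \label{tab-notation}
  \centering
  \begin{tabular}{cl}
    \toprule
    \textbf{Symbol} & \textbf{Meaning}\\
    \midrule
    $n$; $w$; $m$ & Stream length; window length; domain size\\
    $\rho$; $\lambda$ & Privacy parameter; noise unit $\lceil\rho^{-1/2}\rceil$\\
    $\ell_k$; $K$ & Length of scale $k$; last scale of length at least $\lambda$\\
    $p$; $q$; $P$ & Profile; local profile; envelope\\
    $I_r$; $R_r$ & Positions summarized by checkpoint $r$; times that use it\\
    $D(t)$ & Checkpoints used at local time $t$\\
    \bottomrule
  \end{tabular}
\end{table}

\section{The AdaCheck Framework}
\label{sec-method}

Section~\ref{subsec-alg} describes the algorithm, and Section~\ref{subsec-theory} bounds its privacy loss and error. In this section $\lambda$ may be any integer with $\lambda^2\rho\ge1$, provided that profiles are defined with the same $\lambda$. The assumption $w\ge2\lambda$ is not needed here.

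\subsection{Algorithm Description}
\label{subsec-alg}

\textsc{AdaCheck} runs an independent copy of Algorithm~\ref{alg-counter} for each item and substream. Within a copy, $c(I)$ is the number of occurrences of the item at local times in $I\cap[w]$, and $F(t)=c((0,t])$.

\begin{algorithm}[t]
  \small
  \caption{\textsc{AdaCheck} Counter for One Item and One Substream}
  \label{alg-counter}
  \begin{algorithmic}[1]
    \State $U\gets1$, $\tau\gets0$, $B\gets0$, and $a_k\gets0$ for every class $k$
    \For{$t=1$ \textbf{to} $w$}
      \State Let $j$ and $k$ be the level and class of checkpoint $t$, and set $z_t\gets0$
      \If{$c(I_t)+\mathcal N(0,12\lambda^2j^{3/2})>9\lambda j$}\label{ln-test} \Comment{$t$ is \emph{active}}
        \State $a_k\gets a_k+|R_t|/w$
        \If{$\sum_i a_i^{2/3}>U$}
          \State $U\gets2U$, $\tau\gets t$, and $B\gets F(t)+\mathcal N(0,4\lambda^2U)$\label{ln-restart} \Comment{restart}
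        \Else
          \State $z_t\gets c(I_t\cap(\tau,t])+\mathcal N\big(0,4\lambda^22^kU/a_k^{2/3}\big)$\label{ln-measure}
        \EndIf
      \EndIf
      \State Output $\widehat F(t)\gets B+\sum_{r\in D(t),\,r>\tau}z_r$
    \EndFor
    \State Output $\widehat T\gets F(w)+\mathcal N(0,4\lambda^2)$\label{ln-total}
  \end{algorithmic}
\end{algorithm}

\paragraph{Counter Construction}
A noisy test first decides whether a checkpoint is worth measuring. Inactive checkpoints contribute zero. The \emph{load} $a_k$ records how much the active checkpoints of class $k$ are used. Class $k$ receives a share $a_k^{2/3}/U$ of the measurement budget, spread over its $2^k$ levels.

The correct normalizer $U$ is not known in advance. Increasing it does not refund the budget already spent on earlier events. The algorithm therefore \emph{restarts} whenever it doubles $U$: it measures the whole prefix once and excludes that prefix from later checkpoint measurements. One step raises $\sum_ka_k^{2/3}$ by at most $1\le U$. Hence, after every step,
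\begin{equation}\label{eq-inv}
  \sum_ka_k^{2/3}\le U\le2\Big(1+\sum_ka_k^{2/3}\Big).
\end{equation}

\paragraph{Query Processing}
At local time $t$ of $S^{(i)}$, the window consists of the positions $(t,w]$ of $S^{(i-1)}$ and $(0,t]$ of $S^{(i)}$. We return
\begin{equation}\label{eq-query}
  \widehat f_{e,(i-1)w+t}=\widehat T^{(i-1)}-\widehat F^{(i-1)}(t)+\widehat F^{(i)}(t),
\end{equation}
where superscripts identify the substream and the first two terms are omitted for $i=1$.

\subsection{Theoretical Analysis}
\label{subsec-theory}

We begin with privacy.

\begin{lemma}\label{lm-privacy}
\textnormal{\textsc{AdaCheck}} is $\rho$-zCDP.
\end{lemma}
\begin{proof}
View the execution as two stages. The first releases all noisy counts in Line~\ref{ln-test}. These determine the active checkpoints, the restarts, and all remaining variances. The second stage releases the noisy counts in Lines~\ref{ln-restart}, \ref{ln-measure}, and~\ref{ln-total}.

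Fix a copy and a local position $x$. We claim that, for each of these four lines, the inverse variances of the counts containing $x$ sum to at most $1/(4\lambda^2)$. For Line~\ref{ln-test}, there is at most one such count per level, and $\sum_jj^{-3/2}<3$. For Line~\ref{ln-restart}, the values of $U$ are distinct members of $\{2,4,8,\dots\}$. Line~\ref{ln-total} is executed once.

For Line~\ref{ln-measure}, a count containing $x$ has $\tau<x\le t$. All such counts are thus taken with the same $\tau$, namely the last restart before $x$ (or $0$), and with the same $U$. At most $2^k$ of them have class $k$. Let $a_k^*$ be the loads when the last of them is taken. Loads never decrease, so by Eq.~\ref{eq-inv} the sum is at most
\[
  \sum_k2^k\cdot\frac{(a_k^*)^{2/3}}{4\lambda^22^kU}\le\frac1{4\lambda^2}.
\]

Changing one position of the stream affects two copies, and changes each count containing that position by one. By Theorem~\ref{thm-zcdp}, the first stage is $\frac1{4\lambda^2}$-zCDP. For every outcome of the first stage, the second is $\frac3{4\lambda^2}$-zCDP. The total is $\lambda^{-2}\le\rho$.
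\end{proof}

Now fix one copy, with local profile $q$. Let $\tau$ be the last restart up to time $t$. The sets $I_r\cap(\tau,t]$ for $r\in D(t)$ with $r>\tau$ partition $(\tau,t]$, and each active one among them was measured with this value of $\tau$. Therefore
\begin{equation}\label{eq-split}
  |\widehat F(t)-F(t)|\le\sum_{r\in D(t)\text{ inactive}}c(I_r)+|Z(t)|,
\end{equation}
where $Z(t)$ is the total noise in $B$ and in the $z_r$ used at time $t$. The two terms are the misalignment and the noise. We relate both to the profile through one observation.

\begin{lemma}\label{lm-busy}
Let $I=(x,y]$ be a dyadic interval of class $k\ge2$ with $c(I)\ge\lambda$. Then every local time in $[y,y+|I|]$ is $(k-1)$-busy.
\end{lemma}
\begin{proof}
For such a time $t$ we have $I\subseteq(t-2|I|,t]$. The integer $2|I|$ is at most $4w2^{-2^k}\le w2^{-2^{k-1}}$, so it is at most $\ell_{k-1}$.
\end{proof}

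Next we bound the misalignment. Adding up the thresholds of all levels would lose a logarithmic factor, so we charge each inactive checkpoint to a maximal interval with a small count.

\begin{lemma}\label{lm-bias}
$\displaystyle\frac1w\sum_{t=1}^w\E\sum_{r\in D(t)\text{ inactive}}c(I_r)=O(\lambda H(q))$.
\end{lemma}
\begin{proof}
The left side equals $\frac1w\sum_r|R_r|\,c(I_r)\Pr[r\text{ is inactive}]$. Call a dyadic interval $I$ of level $j\ge1$ \emph{heavy} if $c(I)\ge18\lambda j$, and \emph{light} otherwise.

Suppose that $I_r$ is heavy, with count $c$ and level $j$. Then $r$ is inactive only if its test noise is at most $-c/2$. The Gaussian tail bound gives
\[
  c\Pr[r\text{ is inactive}]\le c\exp\Big(-\frac{c^2}{96\lambda^2j^{3/2}}\Big)\le18\lambda j\exp(-3\sqrt j)\le18\lambda j^{-2}.
\]
Here we used that the second expression decreases in $c$ for $c\ge18\lambda j$. The sets $R_r$ of one level are disjoint, so heavy intervals contribute $O(\lambda)$ in total.

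Singletons are light, and dyadic subintervals of a light interval are light. Thus the maximal light intervals $J$ partition $(0,N]$. Write $j(J)$ for the level of $J$. Summing over the levels inside $J$ gives $\sum_{I\subseteq J}|I|c(I)\le2|J|c(J)$. Since $|R_r|\le|I_r|$, light intervals contribute at most
\[
  \frac2w\sum_J|J|c(J)\le\frac{36\lambda}w\sum_J|J|\,j(J)
  =\frac{36\lambda}w\Big(N+\sum_{I\text{ heavy}}|I|\Big).
\]
The equality holds because $J$ has exactly $j(J)-1$ heavy ancestors.

Consider a level $j$ of class $k\ge2$, and shift each heavy interval of that level to the right by its own length. The shifted intervals are disjoint and lie in $(0,w+2N2^{-j}]$. By Lemma~\ref{lm-busy}, all their points in $[w]$ are $(k-1)$-busy. The heavy intervals of level $j$ therefore have total length at most $wq_{k-1}+2N2^{-j}$. Each of the levels $1,2,3$ has total length at most $N$. Hence $\sum_{I\text{ heavy}}|I|\le5N+w\sum_{k\ge2}2^kq_{k-1}=O(wH(q))$.
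\end{proof}

The exponent $2/3$ enters through the noise.

\begin{lemma}\label{lm-noise}
$\displaystyle\frac1w\sum_{t=1}^w\E|Z(t)|=O(\lambda\Lambda(q))$.
\end{lemma}
\begin{proof}
Condition on the tests, and let $a_k$ and $U$ denote final values. Let $u_k$ be the fraction of local times that lie in $R_r$ for some active $r$ of class $k$. A class has $2^k$ levels, so $a_k\le2^ku_k$.

Let $V_k(t)$ be the sum of the variances of the measured $z_r$ of class $k$ with $r\in D(t)$. Then $\E|Z(t)|\le2\lambda\sqrt U+\sum_k\sqrt{V_k(t)}$. Write $a_k(r)$ for the load just after step $r$. An active checkpoint $r$ raises its load by $|R_r|/w$, so
\[
  \frac1w\sum_tV_k(t)\le4\lambda^22^kU\sum_{r\text{ active, class }k}\frac{|R_r|/w}{a_k(r)^{2/3}}
  \le4\lambda^22^kU\int_0^{a_k}x^{-2/3}\,dx=12\lambda^22^kUa_k^{1/3}.
\]
The function $V_k$ is nonzero on at most a $u_k$ fraction of the times. By Cauchy--Schwarz,
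\[
  \frac1w\sum_t\sqrt{V_k(t)}\le\lambda\sqrt{12U\,2^ku_k\,a_k^{1/3}}\le\lambda\sqrt{12U}\,(2^ku_k)^{2/3}.
\]
Summing over $k$ and applying Eq.~\ref{eq-inv} bounds the conditional average of $\E|Z(t)|$ by $5\lambda\Lambda(u)$.

It remains to average over the tests. Let $k\ge2$. By Lemma~\ref{lm-busy}, checkpoints with $c(I_r)\ge\lambda$ contribute at most $q_{k-1}$ to $u_k$. A checkpoint of level $j$ with $c(I_r)<\lambda$ is active only if its test noise exceeds $8\lambda j$. This has probability at most $\exp(-\frac83\sqrt j)\le j^{-3}$. Thus $\E u_k\le q_{k-1}+2^k8^{-k}=q_{k-1}+4^{-k}$. Also $u_0,u_1\le1$. Concavity of $\Lambda$ and subadditivity of $x^{2/3}$ now give $\E\Lambda(u)\le\Lambda(\E u)=O(\Lambda(q))$.
\end{proof}

Combining the lemmas gives our upper bound.

\begin{theorem}\label{thm-upper}
\textnormal{\textsc{AdaCheck}} is online and $\rho$-zCDP. For every fixed stream $S$ and every item $e$ with profile $p$, the following hold.
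\begin{enumerate}[label=\arabic*.]
  \item $\MAE_e(S)=O(\lambda\Lambda(p))$.
  \item If $e$ occurs $\bar fn/w$ times in $S$, then $\MAE_e(S)=O(\lambda\log(2+\bar f/\lambda))$.
  \item If the occurrences of $e$ can be covered by $\nu n/w$ intervals of total length at most $n/\log w$, then $\MAE_e(S)=O(\lambda\log(2+\nu))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Privacy is Lemma~\ref{lm-privacy}. By Eq.~\ref{eq-split} and Lemmas~\ref{lm-bias}, \ref{lm-noise}, and~\ref{lm-Lambda}(ii), the estimates $\widehat F(t)$ of a substream have average error $O(\lambda\Lambda(q))$. Each is used at most twice in Eq.~\ref{eq-query}, and $\widehat T$ has expected error at most $2\lambda$. Averaging over substreams and using concavity proves the first claim.

Each occurrence lies in at most $\ell_k$ of the intervals $(t-\ell_k,t]$, and a busy time needs $\lambda$ occurrences. Thus $p_k\le(\bar f/\lambda)2^{-2^k}$, and Lemma~\ref{lm-Lambda}(iii) proves the second claim.

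For the third, a $k$-busy time lies in a covering interval or within $\ell_k$ steps after one. Hence $p_k\le1/\log w+\min\{1,\nu2^{-2^k}\}$. Moreover, $p_k=0$ unless $2^k\le\log w$. Since $\sum_{k:\,2^k\le\log w}(2^k/\log w)^{2/3}=O(1)$, parts (i) and (iii) of Lemma~\ref{lm-Lambda} finish the proof.
\end{proof}

The counters can also be used as one row of a Count-Min Sketch~\cite{CM05}.

\begin{corollary}\label{cor-sketch}
For $\zeta\in(0,1)$, there is an online $\rho$-zCDP algorithm that stores $O(\zeta^{-2}+\zeta^{-1}\log w)$ numbers and has $\MAE_e(S)=O(\zeta w+\lambda\Lambda(p))$ for every fixed stream and every item.
\end{corollary}
\begin{proof}
Map the items to $\lceil1/\zeta\rceil$ buckets with a pairwise independent hash function. Run \textsc{AdaCheck} on the buckets with $2\lambda$ in place of $\lambda$. Collisions add at most $\zeta w$ to the expected error. If the bucket of $e$ occurs $2\lambda$ times in an interval, then either $e$ or the colliding items occur $\lambda$ times there. By Markov's inequality, the expected profile of the bucket is at most $p_k+\min\{1,(\zeta w/\lambda)2^{-2^k}\}$. Theorem~\ref{thm-upper} and Lemma~\ref{lm-Lambda} give the error bound, since $\lambda\log(2+\zeta w/\lambda)=O(\lambda+\zeta w)$.

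A running counter needs $O(\log w)$ numbers: its scalar variables, $F(\tau)$, and $F(r)$ and $z_r$ for $r\in D(t)$. For later queries, store $\widehat F(t)$ only for $t$ in a uniformly random residue class modulo $\Delta=\lceil\zeta w\rceil$. In Eq.~\ref{eq-query}, replace $\widehat F^{(i-1)}(t)$ by the last value stored at or before $t$, or by $0$ if there is none. The true prefix count changes by at most $\Delta-1\le\zeta w$. Each value is stored with probability $1/\Delta$ and reused at most $\Delta$ times, so the remaining expected error does not grow. Only two substreams are retained, with $O(1/\zeta)$ stored values per bucket.
\end{proof}

\paragraph{Comparison with Existing Methods}
\textsc{DPSW-Sketch} has error $\zeta w+\tilde O(\lambda\sqrt w)$ in space $\tilde O(\sqrt w/\zeta)$. That space bound is sublinear only when $\zeta>w^{-1/2}$. In this range, Corollary~\ref{cor-sketch} needs asymptotically no more space and reduces the privacy term to $O(\lambda\Lambda(p))$. Our guarantee is an average over time, whereas theirs holds at each timestamp, and our updates visit every bucket. The Gaussian tree mechanism has error $O(\lambda\log w)$. Theorem~\ref{thm-upper} is never asymptotically worse, and it is better by a factor of order $\log w$ for items with $\Lambda(p)=O(1)$.

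\section{Lower Bounds}
\label{sec-lower}

The algorithms in this section may be offline and may use unlimited space. Fix two items $e\ne e'$. A \emph{switch} is a set of $\lambda$ positions controlled by one bit: all of them hold $e$ if the bit is $1$, and all hold $e'$ otherwise. By Theorem~\ref{thm-zcdp}, a $\rho$-zCDP algorithm is $4$-zCDP with respect to changing one switch. We always set the switches independently and uniformly. When we study some of them, we regard the others as internal randomness of the algorithm, which preserves this guarantee.

\subsection{A Budget Inequality across Scales}

The first lemma shows that accuracy on nested grids draws on a single privacy budget. It requires only a bound on the average absolute error on each grid.

\begin{lemma}\label{lm-budget}
Let $0=h_0<h_1<\dots<h_L$ be integers and $M=4^{h_L}$. Let $G_k$ be the set of the $4^{h_k}$ multiples of $M/4^{h_k}$ in $[M]$. Let $x$ be uniform in $\{0,1\}^M$ and $X_i=x_1+\dots+x_i$. Suppose that a $4$-zCDP algorithm on $x$ outputs $Y=(Y_{k,i})_{k\in[L],\,i\in G_k}$, and put $\mu_k=|G_k|^{-1}\sum_{i\in G_k}\E|Y_{k,i}-X_i|$. Then
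\[
  \sum_{k=1}^L\Big(\frac{h_k-h_{k-1}}{1+8\mu_k}\Big)^2\le C_0^2,\qquad\text{where }C_0=16\sqrt{3+\exp(8)}.
\]
\end{lemma}
\begin{proof}
The laws of $Y$ for different inputs are mutually absolutely continuous. Let $\pi_x$ be their densities with respect to their average. Write $x^{\oplus j}$ for $x$ with bit $j$ flipped, and $x^{j\to b}$ for $x$ with bit $j$ set to $b$. Define
\[
  \theta_j=(2x_j-1)\Big(1+\frac{\pi_{x^{\oplus j}}(Y)}{\pi_x(Y)}\Big).
\]
The likelihood ratio has mean $1$. Its second moment is at most $\exp(8)$, because $D_2\le8$. Hence $\E\|\theta\|_2^2\le M(3+\exp(8))$. Given the bits other than $j$, the density of $Y$ is $(\pi_{x^{j\to0}}+\pi_{x^{j\to1}})/2$. Summing over the two values of $x_j$ therefore shows that, for every bounded $g$,
\begin{equation}\label{eq-parts}
  \E[g(x,Y)\theta_j]=\E[g(x^{j\to1},Y)-g(x^{j\to0},Y)].
\end{equation}

Fix $k$ with $\mu_k<\infty$, as the other terms vanish, and put $\kappa_k=1+8\mu_k$. For $i\in[M]$, let $i^+$ be the smallest element of $G_k$ that is at least $i$. Let $v_i$ be $X_{i^+}-Y_{k,i^+}$ clipped to $[-\kappa_k,\kappa_k]$, and let $\gamma_i=\Pr[|X_{i^+}-Y_{k,i^+}|\le8\mu_k]$. Markov's inequality gives $\sum_i(1-\gamma_i)\le M/8$.

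Apply Eq.~\ref{eq-parts} with $g=v_i$. If $j>i^+$, the difference on the right is zero. If $j\le i^+$, it is nonnegative, and it equals $1$ on the event that defines $\gamma_i$. Thus
\begin{equation}\label{eq-tri}
  \E[v_i\theta_j]=0\quad(j>i^+),\qquad\E[v_i\theta_j]\ge\gamma_i\quad(j\le i^+).
\end{equation}

Split $[M]$ recursively into quarters, with $[M]$ at depth $0$. For an interval $J$ with quarters $J_1,\dots,J_4$ from left to right, set
\[
  \phi_J=\sqrt{2/|J|}\,(\mathbf 1_{J_3}-\mathbf 1_{J_1}),\qquad
  \psi_J=\sqrt{2/|J|}\,(\mathbf 1_{J_2}-\mathbf 1_{J_4}).
\]
Each of these unit vectors sums to zero and is constant on every quarter of $J$. So the $\phi_J$ form an orthonormal family, and so do the $\psi_J$.

If $J$ has depth less than $h_k$ and $i\in J$, then $i^+$ lies in the same quarter as $i$. By Eq.~\ref{eq-tri}, only pairs $(i,j)\in J_3\times J_2$ contribute to $\E[\langle v,\phi_J\rangle\langle\theta,\psi_J\rangle]$, and this expectation is at least $\frac12\sum_{i\in J_3}\gamma_i$. Its sum over all $J$ of one depth is at least $\frac12(M/4-M/8)=M/16$.

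Let $\mathcal J_k$ contain the intervals of depths $h_{k-1},\dots,h_k-1$, and put $Q_k=\sum_{J\in\mathcal J_k}\langle\theta,\psi_J\rangle^2$. We have $\|v\|_2\le\kappa_k\sqrt M$. The Cauchy--Schwarz and Bessel inequalities give
\[
  \frac M{16}(h_k-h_{k-1})\le\E\sum_{J\in\mathcal J_k}\langle v,\phi_J\rangle\langle\theta,\psi_J\rangle\le\kappa_k\sqrt{M\,\E Q_k}.
\]
The families $\mathcal J_k$ are disjoint, so $\sum_kQ_k\le\|\theta\|_2^2$. Dividing by $\kappa_k$, squaring, and summing over $k$ proves the lemma.
\end{proof}

\subsection{Optimality for Every Envelope}

We first account for the constant term of $\Lambda$. In the constructions of this subsection, switches lie only in even-numbered substreams, and all other positions hold $e'$. These substreams make up between one third and one half of the stream. Within each of them, $f_{e,t}$ equals the local prefix count.

\begin{lemma}\label{lm-base}
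Every $\rho$-zCDP algorithm has $\MAE_e(S)=\Omega(\lambda)$ on some stream $S$ with $p_k\le4^{-k}$ for all $k$ and $f_{e,t}\le\lambda$ for all $t$.
\end{lemma}
\begin{proof}
Make the first $\lambda$ positions of each even-numbered substream a switch. A window meets at most one switch, and each switch creates at most $\ell_k$ times that are $k$-busy. Thus $f_{e,t}\le\lambda$ and $p_k\le2^{-2^k}\le4^{-k}$.

In such a substream, at least $w/2$ times follow the switch, and the frequency at these times is $0$ or $\lambda$ according to its bit. The two output laws have KL divergence at most $4$. Their overlap, $1-\mathrm{TV}$, is at least $\frac12\exp(-4)$ by the Bretagnolle--Huber inequality~\cite[Lemma~2.6]{Tsy09}. The expected error at each of these times is therefore at least $\frac\lambda4\exp(-4)$. Some setting of the switches attains the average MAE.
\end{proof}

\begin{theorem}\label{thm-lower}
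Let $\rho\le1$, $w\ge2\lambda$, and $m\ge2$, and let $n\ge2w$ be a multiple of $w$. The following hold for every $\rho$-zCDP algorithm and every item $e$.
\begin{enumerate}[label=\arabic*.]
  \item For every envelope $P$, there is a stream $S$ in which $e$ has profile $p\le P$ and $\MAE_e(S)=\Omega(\lambda\Lambda(P))$.
  \item For every $f\in[\lambda,w]$, there is a stream $S$ with $f_{e,t}\le f$ for all $t$ and $\MAE_e(S)=\Omega(\lambda\log(2+f/\lambda))$.
\end{enumerate}
\end{theorem}
\begin{proof}
The stream of Lemma~\ref{lm-base} is admissible in both parts. It therefore suffices to prove the bounds for $\lambda+\MAE_e(S)$, and then to take the worse of the two streams. In the first part we may assume $K\ge4$, since otherwise $\Lambda(P)=O(1)$.

\emph{Construction.}
Put $h_3=0$ and $h_k=2^{k-4}$ for $4\le k\le K$. Define $M=4^{h_K}$ and the grids $G_3\subseteq\dots\subseteq G_K$ as in Lemma~\ref{lm-budget}, with indices shifted by three. Then $G_3=\{M\}$, and $|G_k|=2^{2^{k-3}}$ for $k\ge4$. For $4\le k\le K$ we have $w\ge\lambda2^{2^k}$, and so
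\begin{equation}\label{eq-small}
  \lambda|G_k|/w\le2^{-7\cdot2^{k-3}}\le4^{-k}/2.
\end{equation}
For the same values of $k$, set
\[
  g_k=\Big\lfloor\frac{(P_k-P_{k+1})w}{2|G_k|}\Big\rfloor,\qquad\omega_k=\frac{g_k|G_k|}w.
\]
In each even-numbered substream, lay out $M$ switches in order, each on $\lambda$ consecutive positions. After switch $i$, insert a \emph{$k$-gap} of $g_k$ positions for every $k\ge4$ with $i\in G_k$. By Eq.~\ref{eq-small}, the switches occupy at most $P_Kw/2$ positions. The $k'$-gaps with $k'\ge k$ occupy at most $P_kw/2$ positions. In particular, the layout has length at most $P_4w$ and fits in the substream.

\emph{Profile.}
Let $4\le k\le K$. Divide the switches into $|G_{k-1}|$ consecutive runs, each ending at an index in $G_{k-1}$. Only $k'$-gaps with $k'\ge k$ lie inside a run, so the runs span at most $P_kw$ positions in total. A $k$-busy time lies in a run or within $\ell_k$ steps after one. By Eq.~\ref{eq-small} and its derivation, $|G_{k-1}|\ell_k\le2^{-7\cdot2^{k-3}}w\le P_kw$. Each layout thus creates at most $2P_kw$ times that are $k$-busy. For $k\le3$, it creates at most $P_4w+\ell_k\le2P_kw$ such times. There are at most $n/(2w)$ layouts. Hence $p\le P$ for every setting of the switches.

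\emph{Error.}
Fix an even-numbered substream, and let $E$ be the expected error averaged over its $w$ times and over the switches. During a gap after switch $i$, the frequency is $\lambda X_i$. Let $Y_{k,i}$ be $1/\lambda$ times the estimate at a uniformly random time of the $k$-gap after switch $i$. If $g_k=0$, put $Y_{k,i}=0$. The gaps are disjoint, so $E\ge\lambda\sum_k\omega_k\mu_k$, with $\mu_k$ as in Lemma~\ref{lm-budget}. Put $d_k=h_k-h_{k-1}\ge2^{k-5}$. H\"older's inequality and Lemma~\ref{lm-budget} give
\begin{equation}\label{eq-holder}
  \Big(\sum_k(\omega_kd_k)^{2/3}\Big)^{3/2}
  \le\Big(\sum_k\omega_k(1+8\mu_k)\Big)\Big(\sum_k\frac{d_k^2}{(1+8\mu_k)^2}\Big)^{1/2}
  \le C_0\Big(1+\frac{8E}\lambda\Big).
\end{equation}
By Eq.~\ref{eq-small}, rounding loses little: $P_k-P_{k+1}\le2\omega_k+4^{-k}$. Telescoping and using subadditivity, we obtain
\[
  \sum_{k=4}^K(2^kP_k)^{2/3}\le\sum_{i=4}^K(2\omega_i+4^{-i})^{2/3}\sum_{k=4}^i2^{2k/3}
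  =O\Big(1+\sum_{i=4}^K(2^i\omega_i)^{2/3}\Big).
\]
With Eq.~\ref{eq-holder}, this yields $\Lambda(P)=O(1+E/\lambda)$. Averaging over the even-numbered substreams and fixing the switches proves the first part.

For the second part, we may assume $f\ge8\lambda$, since otherwise Lemma~\ref{lm-base} suffices. Let $h$ be the largest integer with $M=4^h\le f/(2\lambda)$. In each even-numbered substream, use $M$ switches, each followed by a gap of $\lfloor w/M\rfloor-\lambda\ge w/(4M)$ positions. No window contains more than $f$ occurrences of $e$. Lemma~\ref{lm-budget} with one grid gives $h\le C_0(1+8\mu_1)$, and the gaps give $E\ge\lambda\mu_1/4$. Hence $\lambda+E=\Omega(\lambda h)=\Omega(\lambda\log(2+f/\lambda))$, and we conclude as before.
\end{proof}

The simpler quantity $H$ cannot replace $\Lambda$ in Theorem~\ref{thm-upper}. For $K\ge1$, the envelope with $P_k=\max\{4^{-k},2^{-k}/K\}$ for $k\le K$ has $H(P)=O(1)$ but $\Lambda(P)\ge\sqrt K$.

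\subsection{Known Arrival Times}

Theorem~\ref{thm-lower} chooses the positions of the occurrences. We finally show that $H$ remains a lower bound when the possible positions are arbitrary and public. A \emph{thinning} of $S$ replaces some occurrences of $e$ by $e'$.

\begin{theorem}\label{thm-instance}
Under the assumptions of Theorem~\ref{thm-lower}, let $e$ have profile $p$ in a stream $S$. Let $\mathrm{OPT}$ be the infimum, over all $\rho$-zCDP algorithms, of the largest $\MAE_e$ on a thinning of $S$. Then $\lambda+\mathrm{OPT}=\Omega(\lambda H(p))$. On every thinning of $S$, \textnormal{\textsc{AdaCheck}} has $\MAE_e=O\big(\sqrt{K+2}\,(\lambda+\mathrm{OPT})\big)$.
\end{theorem}
\begin{proof}
The values $H(q)$ of the local profiles of $S$ sum to $(n/w)H(p)$. Choose the odd-numbered or the even-numbered substreams, whichever carry at least half of this sum. In each chosen substream, form consecutive groups of $\lambda$ occurrences of $e$ and make them switches. Replace all other occurrences of $e$ in the stream by $e'$.

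Fix an algorithm and a chosen substream. For a local time $t$, let $y_t$ be $1$ plus the expected error at $t$ divided by $\lambda$. Let $T_i$ be the interval of local times at which exactly $i$ switches are complete. During $T_i$, the frequency is within $\lambda$ of $\lambda X_i$. Thus $X_i$ has an estimate with expected error at most $\eta_i=\min_{t\in T_i}y_t$.

Take any $4^h$ indices $i\ge1$. Regard their bits as the input and all other bits as internal randomness, and subtract the contribution of the other bits from the estimates. Lemma~\ref{lm-budget} with one grid gives $h\le9C_0\max_i\eta_i$ over these indices, because $\eta_i\ge1$. Now let $k\ge2$, $h=2^{k-2}$, and $c_0=1/(36C_0)$. It follows that fewer than $2^{2^{k-1}}$ indices $i\ge1$ have $\eta_i<c_02^k$.

If a local time $t\ge\ell_k$ is $k$-busy in $S$, then some switch ends in $(t-\ell_k,t]$. So $t$ is among the first $\ell_k$ times of some $T_i$ with $i\ge1$. Consequently, all but at most $2^{2^{k-1}}\ell_k\le2^{-2^{k-1}}w$ of the $k$-busy times satisfy $y_t\ge c_02^k$. Every $y\ge0$ satisfies $y\ge\frac{c_0}2\sum_{k\ge2}2^k\mathbf 1[y\ge c_02^k]$, and therefore
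\[
  \frac1w\sum_ty_t\ge\frac{c_0}2\sum_{k\ge2}2^k\big(q_k-2^{-2^{k-1}}\big).
\]
Since also $y_t\ge1$, we get $H(q)=O(\frac1w\sum_ty_t)$. Summing over the chosen substreams proves the lower bound. Thinning can only decrease the profile, so the last claim follows from Theorem~\ref{thm-upper} and Lemma~\ref{lm-Lambda}(ii).
\end{proof}

\section{Conclusion}
\label{sec-conclusion}

We characterized the time-averaged error of sliding-window frequency estimation under event-level zCDP, for streams fixed in advance and unrestricted space. Under the assumptions of Section~\ref{sec-definition}, the minimax MAE over the streams below an envelope $P$ is $\Theta(\lambda\Lambda(P))$. One online algorithm attains it for all items and envelopes together, by adapting both its checkpoints and their budgets.

Three questions remain open. We do not know whether an online algorithm can remove the factor $\sqrt{K+2}$ from Theorem~\ref{thm-instance}. The characterization is specific to zCDP, and its counterparts for pure and approximate DP may differ. It would also be useful to attain the same error with polylogarithmic update time.

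\begin{thebibliography}{99}

\bibitem{ABC17} P.~Afshani, J.~Barbay, and T.~M.~Chan. Instance-optimal geometric algorithms. \emph{J.~ACM} 64(1), 2017.

\bibitem{BDL26} K.~Bairaktari, M.~E.~Dahl, and K.~G.~Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

\bibitem{BLMZ23} J.~Blocki, S.~Lee, T.~Mukherjee, and S.~Zhou. Differentially private $L_2$-heavy hitters in the sliding window model. In \emph{ICLR}, 2023.

\bibitem{BFMNT13} J.~Bolot, N.~Fawaz, S.~Muthukrishnan, A.~Nikolov, and N.~Taft. Private decayed predicate sums on streams. In \emph{ICDT}, 2013.

\bibitem{BS16} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

\bibitem{CLSX12} T.-H.~H.~Chan, M.~Li, E.~Shi, and W.~Xu. Differentially private continual monitoring of heavy hitters from distributed streams. In \emph{PETS}, 2012.

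\bibitem{CSS11} T.-H.~H.~Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM Trans. Inf. Syst. Secur.} 14(3), 2011.

\bibitem{CMHM17} Y.~Chen, A.~Machanavajjhala, M.~Hay, and G.~Miklau. PeGaSus: Data-adaptive differentially private stream processing. In \emph{CCS}, 2017.

\bibitem{CLNSS24} E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os, and U.~Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. In \emph{COLT}, 2024.

\bibitem{CM05} G.~Cormode and S.~Muthukrishnan. An improved data stream summary: The count-min sketch and its applications. \emph{J.~Algorithms} 55(1), 2005.

\bibitem{DKSS23} T.~Dick, A.~Kulesza, Z.~Sun, and A.~T.~Suresh. Subset-based instance optimality in private estimation. In \emph{ICML}, 2023.

\bibitem{DJ94} D.~L.~Donoho and I.~M.~Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81(3), 1994.

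\bibitem{DNPR10} C.~Dwork, M.~Naor, T.~Pitassi, and G.~N.~Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.

\bibitem{DNRR15} C.~Dwork, M.~Naor, O.~Reingold, and G.~N.~Rothblum. Pure differential privacy for rectangle queries via private partitions. In \emph{ASIACRYPT}, 2015.

\bibitem{EMMMVZ23} A.~Epasto, J.~Mao, A.~Mu\~noz Medina, V.~Mirrokni, S.~Vassilvitskii, and P.~Zhong. Differentially private continual releases of streaming frequency moment estimations. In \emph{ITCS}, 2023.

\bibitem{GL95} R.~D.~Gill and B.~Y.~Levit. Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1(1--2), 1995.

\bibitem{HL26} C.~Harrison and E.~Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.

\bibitem{HUU23} M.~Henzinger, J.~Upadhyay, and S.~Upadhyay. Almost tight error bounds on differentially private continual counting. In \emph{SODA}, 2023.

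\bibitem{LHMW14} C.~Li, M.~Hay, G.~Miklau, and Y.~Wang. A data- and workload-aware algorithm for range queries under differential privacy. \emph{Proc. VLDB Endow.} 7(5), 2014.

\bibitem{Pet00} S.~Petermichl. Dyadic shifts and a logarithmic estimate for Hankel operators with matrix symbol. \emph{C.~R. Acad. Sci. Paris S\'er.~I} 330(6), 2000.

\bibitem{Tsy09} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Upa19} J.~Upadhyay. Sublinear space private algorithms under the sliding window model. In \emph{ICML}, 2019.

\bibitem{WWC24} Y.~Wang, Y.~Wang, and C.~Chen. DPSW-Sketch: A differentially private sketch framework for frequency estimation over sliding windows (technical report). arXiv:2406.07953, 2024.

\bibitem{ZXX16} J.~Zhang, X.~Xiao, and X.~Xie. PrivTree: A differentially private algorithm for hierarchical decompositions. In \emph{SIGMOD}, 2016.

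\end{thebibliography}

\end{document}
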